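\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Rem}{\mathrm{Rem}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Efficient Influence Function for Meta-Mediation
Analysis With Missing Mediator and Outcome Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beclin, Courr\`eges-Vartanian, Lefebvre and Vo recently obtained the efficient
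influence function of a natural indirect effect assembled from three
populations, which supply the outcome, the mediator and the covariates. Existing
derivations of such formulas follow two nested regressions as the data
distribution is perturbed, and either differentiate them or bound their change.
In this work, we give a proof in which the regressions stay fixed. We multiply
the weights of the perturbed distribution by the residuals of the original one.
The sum of these products has mean zero under the original distribution, and its
mean under the perturbed distribution is exactly the change in the parameter.
One subtraction and dominated convergence then give the influence function. The
proof covers arbitrary mediators and covariates, unbounded outcomes and
unbounded weights. The same two mean identities yield the double robustness and
asymptotic normality of the one-step and targeted estimators.
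\end{abstract}

\noindent\textbf{Keywords:} Mediation Analysis, Transportability, Efficient
Influence Function, Double Robustness.

\section{Introduction}

Natural indirect effects measure how much of the effect of a treatment passes
through a given mediator \citep{robins1992,pearl2001}. Their semiparametric
theory in a single population is due to Tchetgen Tchetgen and Shpitser
\citep{tchetgen2012}. The central object of that theory is the efficient
influence function (EIF). Its variance is the efficiency bound, and it supplies
the correction that allows nuisance functions to be fitted by machine learning.

Beclin et al.\ \citep{beclin2026} extended the theory to meta-mediation
analysis. Their estimand takes the outcome mechanism from one study, the
mediator mechanism from a possibly different study, and the covariate
distribution from a target population. Mediator and outcome values may be
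missing at random. Their main theoretical result is the EIF of this estimand
\citep[Equation~(5)]{beclin2026}, on which their one-step (OS) estimator and
targeted maximum likelihood estimator (TMLE) are built. The result is asserted
for any type of mediator, but the derivation divides by the probability of each
covariate--mediator value, and so applies literally only to discrete data.

General results on data fusion \citep{li2023}, nested regressions
\citep{chernozhukov2026,balkus2026} and Neyman orthogonality \citep{chen2026}
offer other routes to formulas of this kind. They shorten the calculation for a
particular estimand by moving it into a general theorem. To establish pathwise
differentiability, however, the response of the nested regressions to a
perturbation must still be analyzed, or assumed to be smooth.

In this paper, we remove that step. The proposed EIF is a sum of three products
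$w_je_j$ of a weight and a residual. For two laws $P$ and $P'$, and subject only
to positivity and integrability,
\begin{equation}\label{eq:key}
\theta(P')-\theta(P)=\int\sum_{j=0}^{2}w_j(P')\,e_j(P)\;d(P'-P).
\end{equation}
The right-hand side already carries the factor $P'-P$. To differentiate $\theta$
it is therefore enough that the weights be continuous in $P'$, and this is
immediate because they are ratios of conditional probabilities. The complete
proof occupies Appendices~\ref{app:weights} and~\ref{app:main}. It uses only
elementary properties of conditional expectation and dominated convergence.

\section{Efficiency theory for the transported indirect effect}

Let $S=0$ label the target population, and let $S\ge1$ label the studies. Write
$\bC$ for the baseline covariates, $A$ for the binary treatment, $M$ for the
mediator and $Y$ for the real-valued outcome. No restriction is placed on the
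type or dimension of $\bC$ and $M$. The indicators $R$ and $\tilde R$ equal $0$
when $M$ and $Y$, respectively, are recorded. They equal $1$ otherwise,
including when the variable is absent by design. Only $\bC$ is recorded in the
target population. The data are $n$ independent copies of the resulting
observation $O$, whose law is $P$. We write $\E$ for expectation under $P$,
$Pf=\int f\,dP$, and $I(B)$ for the indicator of an event $B$.

\subsection{Pre-existing proofs}

Three kinds of argument are in use. The first treats the data as discrete, or
contaminates $P$ by a point mass, and applies the product rule
\citep{hines2022,kennedy2024}. This is the method of
\citep[Appendix~C]{beclin2026}, and Balkus et al.\ \citep{balkus2026} give a
recursive version. Each of three conditional distributions is differentiated,
and the results are converted into weights. For continuous data the intermediate
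derivatives involve Dirac masses, so the calculation produces a candidate that
remains to be verified.

The second works with scores, as in \citep{tchetgen2012}. One factorizes the
likelihood, justifies differentiating a triple integral along a submodel, and
rewrites each of the three resulting terms as a covariance with the full score.
Li and Luedtke \citep{li2023} give a general theorem for fused data, which
converts a known gradient in the target population into an observed-data
gradient under a strong overlap condition.

The third verifies a candidate through a von Mises expansion
\citep{kennedy2024,liu2024}. The remainder is a sum of products of weight errors
and regression errors \citep{rotnitzky2021,chernozhukov2026}. To conclude that
it is negligible along a submodel, one controls both factors and obtains a rate
for their product. The general passage from orthogonality to pathwise
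differentiability in \citep[Theorem~1]{chen2026} assumes that the target and the
nuisance functions are differentiable along a dense family of submodels.

All three arguments track the perturbed regressions, the outer of which changes
through both its conditional law and its integrand. The proof below requires no
derivative of these regressions and no bound on their change. It also requires
no factorization of the score and no second-order remainder.

\subsection{The estimand and its nuisance functions}

Fix an outcome study $k$, a mediator study $p$ and treatment levels $a,a^*$. The
cases $k=p$ and $a=a^*$ are allowed. Three strata enter the problem, each with
its own conditioning variables:
\begin{align*}
B_0&=\{S=0\}, & H_0&=\text{a constant},\\
B_1&=\{A=a^*,\ S=p,\ R=0\}, & H_1&=\bC,\\
B_2&=\{A=a,\ S=k,\ R=\tilde R=0\}, & H_2&=(\bC,M).
\end{align*}
In observed-data formulas, an unrecorded $M$ is coded by a special symbol and an
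unrecorded $Y$ by $0$. The G-formula of \citep[Equation~(2)]{beclin2026} is the
iterated mean
\begin{equation}\label{eq:theta}
Q(\bC,M)=\E(Y\mid \bC,M,B_2),\quad
b(\bC)=\E(Q\mid \bC,B_1),\quad
\theta=\theta(P)=\E(b\mid B_0).
\end{equation}
Let $\lambda=P(B_0)$ and
\begin{equation}\label{eq:WOmega}
W(\bC)=\frac{P(B_0\mid\bC)}{P(B_1\mid\bC)},\qquad
\Omega(\bC,M)=W(\bC)\,\frac{P(B_1\mid\bC,M)}{P(B_2\mid\bC,M)}.
\end{equation}
A ratio with zero denominator is set to $0$. So are $Q$ and $b$ wherever the
conditioning event has conditional probability zero or the mean does not
converge absolutely. The weights and residuals are
\begin{align*}
w_0&=I(B_0)/\lambda, & w_1&=I(B_1)W/\lambda, & w_2&=I(B_2)\Omega/\lambda,\\
e_0&=b-\theta, & e_1&=Q-b, & e_2&=Y-Q.
\end{align*}

\begin{remark}
These are the weights of \citep{beclin2026}. In the notation of that paper,
$\lambda=P_0$, $P(B_0\mid\bC)=U_0$ and
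$P(B_1\mid\bC)=U_p\pi_p^{a^*}\rho_p^{a^*}$. On $\{R=0\}$ one has
$P(B_1\mid\bC,M)=V_p\tau_p^{a^*}$ and
$P(B_2\mid\bC,M)=V_k\tau_k^a\tilde\rho_k^a$. The indicator $I(B_2)$ is written
there as $I(a,k,\tilde R=0)$. The condition $R=0$ is implicit, since the
indicator multiplies functions of $M$.
\end{remark}

\subsection{Assumptions and identifiability}

The nonparametric model $\cP$ consists of all laws of $O$ that satisfy the
following two conditions, which serve to make \eqref{eq:theta} well defined.

\begin{assumption}[Positivity]\label{ass:pos}
$\lambda>0$ and, for $j=1,2$, $P(B_j\mid H_j)>0$ almost surely on $B_{j-1}$.
\end{assumption}

\begin{assumption}[Integrability]\label{ass:int}
When $Y$ is replaced by $|Y|$ and the means are taken in $[0,\infty]$, the
iterated mean \eqref{eq:theta} is finite.
\end{assumption}

Assumption~\ref{ass:pos} holds whenever the denominators of the weights in
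\citep{beclin2026} are positive. They need not be bounded away from zero.

The causal meaning of $\theta$ comes from the structural model with independent
errors in \citep[Figure~1]{beclin2026}. In that model, the potential mediators
and outcomes are
\begin{equation}\label{eq:sem}
M(a,s)=f_M(a,s,\bC,\varepsilon_M),\qquad
Y(a,s,m)=f_Y(a,s,m,\bC,\varepsilon_Y),
\end{equation}
where $\varepsilon_M$, $\varepsilon_Y$ and $(\bC,S,A)$ are mutually independent.
Within the studies, the underlying values $M=M(A,S)$ and $Y=Y(A,S,M)$ are
missing at random:
\begin{equation}\label{eq:mar}
R\perp(M,Y)\mid A,\bC,S,\qquad \tilde R\perp Y\mid M,A,\bC,R,S.
\end{equation}
Appendix~\ref{app:id} recalls why, for $P\in\cP$, these conditions give
\begin{equation}\label{eq:id}
\theta=\theta_{k,p}^{a,a^*}:=\E\bigl[Y\bigl(a,k,M(a^*,p)\bigr)\mid S=0\bigr].
\end{equation}
The transported indirect effect is
$\zeta_{k,p}=\theta_{k,p}^{a,a}-\theta_{k,p}^{a,a^*}$. The results below concern
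the functional \eqref{eq:theta} on $\cP$ and use no causal assumption.

\begin{remark}
We state identification under the structural model because the pairwise
independences displayed in \citep[Assumptions~2--6]{beclin2026} do not suffice
alone. Take $\bC$ constant, no values missing in the studies, and $S,A,Z$
independent, with $A$ and $Z$ fair bits. With $\oplus$ denoting addition modulo
$2$, set $M(a,s)=Z\oplus A$ and $Y(a,s,m)=Z\oplus a\oplus m$. Those assumptions
hold, since $A$, $Z$ and $Z\oplus A$ are pairwise independent. Yet $Y=0$, so
$\theta=0$, whereas $Y(a,k,M(a^*,p))=a\oplus A$ has mean $1/2$.
\end{remark}

\subsection{Weighting identities}

Call $w'_j$ a \emph{working weight} if it is $I(B_j)$ times a function of $H_j$.
Call $e'_0=b'-\theta'$, $e'_1=Q'-b'$ and $e'_2=Y-Q'$ \emph{working residuals},
for any functions $Q'(\bC,M)$, $b'(\bC)$ and any number $\theta'$.

\begin{lemma}\label{lem}
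Let $P\in\cP$. The products $w_je_j$ are integrable, and
\begin{equation}\label{eq:ipw}
\theta=\E(w_2Y)=\E(w_1Q).
\end{equation}
Moreover, each of the following holds whenever its summands are integrable:
\begin{align}
\E\sum_{j=0}^2 w_je'_j&=\theta-\theta'
&&\text{for any working residuals},\label{eq:tele}\\
\E(w'_je_j)&=0
&&\text{for any working weight, } j=0,1,2.\label{eq:center}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:weights}. Equation~\eqref{eq:ipw} contains the
two inverse weighting formulas of \citep[Equations~(3) and~(4)]{beclin2026}.
Equations~\eqref{eq:tele} and~\eqref{eq:center} are the two familiar halves of
double robustness \citep{bang2005,tchetgen2012,chernozhukov2026}.

\subsection{The efficient influence function}

We use the standard tangent set of a nonparametric model
\citep[Section~25.3]{vaart1998}. Each bounded $g$ with $\E g=0$ is the score of
the submodel $dP_t=(1+tg)\,dP$. An \emph{influence function} is a mean-zero
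$D\in L_2(P)$ such that $\theta(P_t)$ has derivative $\E(Dg)$ at $t=0$ for every
such $g$. It is \emph{efficient} if it lies in the closed linear span of the
scores, and its variance is then the efficiency bound.

\begin{theorem}\label{thm}
Let $P\in\cP$ and
\begin{equation}\label{eq:eif}
\varphi=\sum_{j=0}^2w_je_j
=\frac{\Omega\,I(B_2)}{\lambda}(Y-Q)+\frac{W\,I(B_1)}{\lambda}(Q-b)
+\frac{I(B_0)}{\lambda}(b-\theta).
\end{equation}
For every bounded $g$ with $\E g=0$, the law $P_t$ lies in $\cP$ for small
$|t|$, and
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\theta(P_t)\Big|_{t=0}=\E(\varphi g).
\end{equation}
An influence function exists if and only if $\E\varphi^2<\infty$. In that case
$\varphi$ is the only one, and it is the EIF of $\theta$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, applies the two halves of
Lemma~\ref{lem} to one function under two different laws. Formula
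\eqref{eq:eif} is Equation~(5) of \citep{beclin2026}. Restoring the indices, the
EIF of $\zeta_{k,p}$ is $\varphi_{k,p}^{a,a}-\varphi_{k,p}^{a,a^*}$ by
linearity. Other smooth effect scales follow from \eqref{eq:deriv} and the
ordinary chain rule.

\begin{remark}
The link between double robustness and influence functions goes back at least to
Robins and Rotnitzky \citep{robins2001}. The closest work to our argument is
that of Chernozhukov et al.\ \citep{chernozhukov2026}, whose recursive Riesz
equation corresponds to \eqref{eq:balance} below. Identity \eqref{eq:key} is
algebraically equivalent to their mixed bias formula. What we add is the use of
the form \eqref{eq:key}, from which the perturbed regressions are absent, as a
direct proof of differentiability.
\end{remark}

Some authors require \eqref{eq:deriv} along every submodel that is
differentiable in quadratic mean. This needs some boundedness even for an
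ordinary mean, and it does not change the EIF or the efficiency bound. For
completeness, Appendix~\ref{app:qmd} derives it from the same lemma.

\begin{proposition}\label{prop:qmd}
Suppose that $Y$ takes values in a fixed bounded interval, and that $W$ and
$\Omega$ are bounded at $P\in\cP$. Then \eqref{eq:deriv} holds along every
submodel of $\cP$ that is differentiable in quadratic mean at $P$ with score
$g$.
\end{proposition}

\subsection{Data-adaptive estimators}

\paragraph{One-step estimator and TMLE}
Given fits $\hat Q,\hat b,\hat W,\hat\Omega$, and with $n_0$ the number of
observations in $B_0$, the OS estimator of \citep{beclin2026} is
\begin{equation}\label{eq:os}
\hat\theta=\frac1{n_0}\sum_{i=1}^n
\Bigl\{I(B_2)\hat\Omega\,(Y-\hat Q)+I(B_1)\hat W\,(\hat Q-\hat b)
+I(B_0)\,\hat b\Bigr\}(O_i).
\end{equation}
Their TMLE updates $\hat Q$ and $\hat b$ so that the first two terms each sum to
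zero over the sample, and then averages the updated $\hat b$ over $B_0$. It is
thus also of the form \eqref{eq:os}, with the updated fits, and one argument
covers both estimators.

\paragraph{Asymptotic properties}
Form $\hat w_j$ and $\hat e_j$ from the four fits, keeping the true constants
$\lambda$ and $\theta$. Assume that, for each $j$, the products of $w_j$ or
$\hat w_j$ with $e_j$ or $\hat e_j$ are $P$-integrable. Put
\[
\hat\varphi=\sum_{j=0}^2\hat w_j\hat e_j,\qquad
\Rem=\sum_{j=1}^2P\bigl\{(\hat w_j-w_j)(\hat e_j-e_j)\bigr\}.
\]
Let $\Pn$ be the empirical law and $\|\cdot\|$ the norm of $L_2(P)$.

\begin{corollary}\label{cor}
Let $P\in\cP$, and let $\hat\varphi$ belong to a fixed class $\mathcal F$ with
probability tending to one.
\begin{enumerate}
\item[(i)] Suppose that $\mathcal F$ is Glivenko--Cantelli and that, for each
$j=1,2$, one of $\|\hat w_j-w_j\|$ and $\|I(B_j)(\hat e_j-e_j)\|$ is $o_P(1)$
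and the other is $O_P(1)$. Then $\hat\theta=\theta+o_P(1)$.
\item[(ii)] Suppose that $\mathcal F$ is Donsker, $\E\varphi^2<\infty$,
$\|\hat\varphi-\varphi\|=o_P(1)$ and $\Rem=o_P(n^{-1/2})$. Then
$\hat\theta=\theta+\Pn\varphi+o_P(n^{-1/2})$, and $\sqrt n(\hat\theta-\theta)$
converges in law to $N(0,\E\varphi^2)$.
\end{enumerate}
\end{corollary}

Part (i) covers both cases of the double robustness stated in
\citep{beclin2026}, namely consistent $(\hat Q,\hat b)$ and consistent
$(\hat W,\hat\Omega)$. Part (ii) is the asymptotic efficiency stated there. The
proof, which is standard once Lemma~\ref{lem} is available, is in
Appendix~\ref{app:dr}.

\section{Conclusion}

The EIF of the transported indirect effect follows from two facts: correct
weights make any working residuals telescope, and correct residuals have mean
zero against any working weights. Using the first fact under the perturbed law
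and the second under the original law gives the difference quotient exactly.
Transport, treatment assignment and missingness enter only through the three
strata, and the type of the mediator plays no role.

As in \citep{beclin2026}, efficiency here is relative to the nonparametric
model. Restrictions on the observed law, such as mechanisms shared across
studies, may lower the bound and would call for an additional projection.

\appendix

\section{Identification}\label{app:id}

Conditions \eqref{eq:mar} imply $(R,\tilde R)\perp Y\mid M,A,\bC,S$ and
$R\perp M\mid A,\bC,S$. By \eqref{eq:sem}, the law of $Y$ given $(\bC,M)=(c,m)$
and $B_2$ is therefore that of $f_Y(a,k,m,c,\varepsilon_Y)$. Likewise, the law
of $M$ given $\bC=c$ and $B_1$ is that of $f_M(a^*,p,c,\varepsilon_M)$. By
Assumption~\ref{ass:pos}, a set of values of $H_j$ that is null in $B_j$ is also
null in $B_{j-1}$, so these two laws may be substituted into \eqref{eq:theta}.
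Fubini's theorem, which applies by Assumption~\ref{ass:int}, and the
independence of the errors give
\[
\theta=\E\bigl[f_Y\bigl(a,k,f_M(a^*,p,\bC,\varepsilon_M),\bC,
\varepsilon_Y\bigr)\mid S=0\bigr],
\]
which is \eqref{eq:id}. \qed

\section{Proof of the weighting identities}\label{app:weights}

By \eqref{eq:WOmega} and positivity, $\E(w_j\mid H_j)=\E(w_{j-1}\mid H_j)$ for
$j=1,2$. Indeed, both sides equal $P(B_0\mid\bC)/\lambda$ when $j=1$, and both
equal $W\,P(B_1\mid\bC,M)/\lambda$ when $j=2$. Hence
\begin{equation}\label{eq:balance}
\E\{w_jf(H_j)\}=\E\{w_{j-1}f(H_j)\},\qquad j=1,2,
\end{equation}
whenever $f\ge0$ or either integrand is integrable. In particular,
$\E w_2=\E w_1=\E w_0=1$.

Using the definitions \eqref{eq:theta} and Equation~\eqref{eq:balance}
alternately, we get
\[
\E(w_2Y)=\E(w_2Q)=\E(w_1Q)=\E(w_1b)=\E(w_0b)=\theta.
\]
To justify this chain, run it first for $|Y|$, where all terms are nonnegative.
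This shows that Assumption~\ref{ass:int} is equivalent to $\E(w_2|Y|)<\infty$,
and it provides an integrable bound for each of the five integrands. Thus
\eqref{eq:ipw} holds and every $w_je_j$ is integrable.

Since $e'_0$ is a function of $\bC$ and $e'_1$ is a function of $(\bC,M)$,
\eqref{eq:balance} lets us replace each weight in \eqref{eq:tele} by $w_2$. The
working residuals add up to $Y-\theta'$, so
\[
\E\sum_jw_je'_j=\E\{w_2(Y-\theta')\}=\theta-\theta'.
\]
Finally, \eqref{eq:center} holds because $\E(e_j\mid H_j,B_j)=0$ by
\eqref{eq:theta}. \qed

\section{Efficient influence function}

\subsection{Proof of Theorem~\ref{thm}}\label{app:main}

Let $\epsilon=|t|\sup|g|<1$ and $\kappa=(1+\epsilon)/(1-\epsilon)$, and let
$w_{j,t}$ be the weights of $P_t$. For any event $B$ and variable $H$,
\[
P_t(B\mid H)=\frac{\E\{(1+tg)I(B)\mid H\}}{\E(1+tg\mid H)}
\]
lies between $\kappa^{-1}P(B\mid H)$ and $\kappa P(B\mid H)$. Each weight has at
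most five such probabilities in its numerator and denominator together, counting
$\lambda$. Therefore
\begin{equation}\label{eq:sandwich}
\kappa^{-5}w_j\le w_{j,t}\le\kappa^5w_j\qquad\text{almost surely}.
\end{equation}
It follows that $P_t\in\cP$, and that each summand of
\[
\psi_t=\sum_{j=0}^2w_{j,t}\,e_j
\]
is integrable under both $P$ and $P_t$.

Under $P_t$ the weights in $\psi_t$ are the correct ones, so \eqref{eq:tele}
gives $P_t\psi_t=\theta(P_t)-\theta(P)$. Under $P$ the residuals are the correct
ones, so \eqref{eq:center} gives $P\psi_t=0$. Subtracting,
\[
\frac{\theta(P_t)-\theta(P)}{t}=\frac{(P_t-P)\psi_t}{t}=\E(\psi_tg).
\]
As $t\to0$ we have $\kappa\to1$, so \eqref{eq:sandwich} and dominated
convergence give $\E(\psi_tg)\to\E(\varphi g)$. This proves \eqref{eq:deriv}.

By \eqref{eq:center}, $\E\varphi=0$. If $\E\varphi^2<\infty$, then $\varphi$ is
an influence function, and it is efficient because bounded mean-zero functions
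are dense among the mean-zero elements of $L_2(P)$. Conversely, let $D$ be any
influence function. Taking for $g$ the centered version of $\sign(D-\varphi)$
gives $\E|D-\varphi|=0$, so $\varphi=D\in L_2(P)$. \qed

\subsection{Proof of Proposition~\ref{prop:qmd}}\label{app:qmd}

Let $q_t$ and $q$ be densities of $P_t$ and $P$. Differentiability in quadratic
mean means that $(\sqrt{q_t}-\sqrt q)/t\to g\sqrt q/2$ in $L_2$. Multiplying by
$\sqrt{q_t}+\sqrt q$ and using the Cauchy--Schwarz inequality shows that
$(P_t-P)/t\to g\,dP$ in total variation.

Let $Q_t$, $b_t$ and $e_{j,t}$ be the regressions and residuals of $P_t$. Choose
versions of these and of the $w_j$ that are bounded everywhere, uniformly in
$t$. We now exchange the roles of the two laws and put
$\chi_t=\sum_jw_je_{j,t}$. Lemma~\ref{lem} gives
$P\chi_t=\theta(P)-\theta(P_t)$ and $P_t\chi_t=0$, whence
\[
\frac{\theta(P_t)-\theta(P)}t=\frac{(P_t-P)\chi_t}t=\E(\chi_tg)+o(1).
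\]
As $\chi_t$ is uniformly bounded, it suffices to show that
$\E|\chi_t-\varphi|\to0$.

Put $d_0=\theta(P_t)-\theta(P)$, $d_1=b_t-b$, $d_2=Q_t-Q$ and $d_3=0$, so that
$e_{j,t}-e_j=d_{j+1}-d_j$. Apply \eqref{eq:center} under both laws to the
working weight $u_j=w_j\sign(d_j)$. This gives
\[
\E\{u_j(d_{j+1}-d_j)\}=(P-P_t)(u_je_{j,t})=O(|t|),
\]
and hence $\E(w_j|d_j|)\le\E(w_j|d_{j+1}|)+O(|t|)$. The expectation on the right
is zero for $j=2$, and equals $\E(w_{j+1}|d_{j+1}|)$ for $j=1,0$ by
\eqref{eq:balance}. Taking $j=2,1,0$ in turn, all these expectations are
$O(|t|)$, and therefore so is $\E|\chi_t-\varphi|$. \qed

\section{Double robustness and asymptotic normality}\label{app:dr}

By \eqref{eq:tele} with $\theta'=\theta$, we have $P\sum_jw_j\hat e_j=0$. By
\eqref{eq:center}, $P\{(\hat w_j-w_j)e_j\}=0$ for each $j$. Subtracting these
from $P\hat\varphi$ and using $\hat w_0=w_0$ gives $P\hat\varphi=\Rem$, which is
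the mixed bias formula \citep{rotnitzky2021,chernozhukov2026}. By \eqref{eq:os},
\begin{equation}\label{eq:exp}
\frac{n_0}{n\lambda}\,(\hat\theta-\theta)=\Pn\hat\varphi
=(\Pn-P)\hat\varphi+\Rem,
\end{equation}
and $n_0/(n\lambda)\to1$ by the law of large numbers.

In case (i), the first term on the right of \eqref{eq:exp} is $o_P(1)$ by the
Glivenko--Cantelli property, and the second is $o_P(1)$ by the Cauchy--Schwarz
inequality.

In case (ii), we use \citep[Lemma~19.24]{vaart1998}: if random functions
$\hat f$ lie in a $P$-Donsker class and $\|\hat f-f\|=o_P(1)$ for some
$f\in L_2(P)$, then $(\Pn-P)(\hat f-f)=o_P(n^{-1/2})$. The right-hand side of
\eqref{eq:exp} is therefore $\Pn\varphi+o_P(n^{-1/2})$. The central limit
theorem and Slutsky's lemma complete the proof. \qed

\end{document}
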